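# REPROVE DEPTH SEPARATION WITH INTRA-LAYER LINKS FROM ONE STAIRCASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The modified depth separation theorem makes three claims about one function: i) a deep ReLU network of width two represents it; ii) a shallow feedforward network of width below $k$ does not; iii) a shallow network of width $\lceil 2k/3\rceil$ does, once its neurons are linked in pairs. Here, we give a short, self-contained proof. Both networks come from the staircase $\sigma(x)-\sigma(x-1)+\sigma(x-2)-\cdots$. Nesting its terms gives the deep network, and grouping them in threes gives the linked layer. No extremal construction or general representation theorem is needed. The same argument covers every shallow depth, and it reduces the deep network in the "$k^2$ vs 3" case from $k^2$ to $2k$ hidden layers.

## 1 INTRODUCTION

Depth separation explains the value of depth by exhibiting functions that are cheap for deep networks and costly for shallow ones (Telgarsky, 2015; Arora et al., 2016). The manuscript *Rethink Depth Separation with Intra-layer Links* (Anonymous), hereafter the source, asks how this cost changes when a neuron may also read a neighbor in its own layer. Its main result, Theorems 10 and 11, is that such links cut the required width by a third for shallow networks with one or two hidden layers.

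The source's proof has three ingredients: a quoted upper bound on the number of pieces, two constructions attaining the exact maximal numbers of pieces, and a quoted theorem that turns an arbitrary piecewise linear function into a narrow network. The last two do more than the problem requires. It suffices to beat the feedforward bound by one piece, and only one function has to be represented by the narrow network.

Our proof therefore has two steps. 1) We bracket one alternating sum in two ways, which represents the same zigzag by a narrow network and by a linked layer (Proposition 3). 2) We iterate the zigzag $L$ times. Its oscillations give $k^L$ pieces, the most that feedforward width $k-1$ allows, and its flat tail gives one more (Theorem 4).

## 2 RELATED WORK

**Counting pieces.** The feedforward bound in Lemma 2 is known (Chen, 2016; Montúfar, 2017; Serra et al., 2018), and we include its usual proof. Multiplying pieces by iterating a zigzag is due to Montúfar et al. (2014) and Telgarsky (2015).

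**Narrow networks.** The source's Lemma 9 quotes Fan et al. (2018), whose univariate construction works on $[0,1]$ and uses shortcuts to the output. Our deep network has no shortcuts and is exact on all of $\mathbb R$. One of its neurons stores the input while the other computes, a device used by Hanin & Sellke (2017).

**Intra-layer links.** The closest work is the source itself. The idea that a linked pair supplies a hinge and a hat appears in its Propositions 2 and 3. The latter sketches a sawtooth on an interval, with a special first pair and even widths. Our contribution is a choice of zigzag for which the width-two network can be read off directly, together with the resulting shorter route to the theorem. Fan et al. (2023) and Li et al. (2026) study longer chains of links under the name of height. We keep the source's pairwise model.

## 3 NOTATION AND DEFINITION

**Notation 1 (feedforward networks).** Let $\sigma(t)=\max\{t,0\}$. All networks map $\mathbb R$ to $\mathbb R$. A hidden neuron outputs $\sigma(g)$, where $g$ is an affine function of the preceding layer. The output is an affine function of the last hidden layer.

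**Notation 2 (intra-linked networks).** The neurons of each hidden layer are arranged in pairs
$$u=\sigma(g_1),\qquad v=\sigma(g_2-u),$$
where $g_1,g_2$ are affine functions of the preceding layer. A layer of odd size has one ordinary neuron left over.

**Definition 1 (Width, depth, and pieces).** A network with $L$ hidden layers has depth $L+1$. Its width is the largest number of neurons in a hidden layer. A piece of a continuous piecewise linear function is a maximal interval on which it is affine.

In either model, composing networks adds their numbers of hidden layers and preserves a common bound on width, because consecutive affine maps merge.

## 4 REPROVE THE DEPTH SEPARATION WITH INTRA-LAYER LINKS

Our target is the following.

**Theorem 1 (Modified depth separation, $k$ vs 2 and $k^2$ vs 3; Theorems 10 and 11 of the source).** *Let $k\ge1$ and $L\in\{1,2\}$. Some function $p:\mathbb R\to\mathbb R$ is represented by a feedforward network of width 2 and depth $k^L+1$, by no feedforward network of depth $L+1$ and width less than $k$, and by an intra-linked network of depth $L+1$ and width $\lceil 2k/3\rceil$.*

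This wording corrects two details. The source writes the width as $2k/3$, which need not be an integer. Its Theorem 11 also calls the linked network "2-layer", although its proof uses two hidden layers. Appendix A shows that the width cannot in general be rounded down, and that the literal "2-layer" statement is false.

### 4.1 ONE STAIRCASE CAN SERVE BOTH NETWORKS

#### 4.1.1 UPPER BOUND ESTIMATION

**Lemma 2 (Upper bound of feedforward networks).** *A function represented by a feedforward network with $L$ hidden layers and width at most $w$ has at most $(w+1)^L$ pieces.*

*Proof.* Take an interval on which all outputs of one layer are affine. Each pre-activation of the next layer is affine there, so it changes sign at most once. Cutting at these points leaves at most $w+1$ intervals, on each of which all outputs of the next layer are affine. Start with the input on $\mathbb R$ and repeat $L$ times. □

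#### 4.1.2 EXPLICIT CONSTRUCTION

Fix $k\ge2$. Define the hinges $h_j$, the staircases $y_j$ for $0\le j<k$, and the zigzag $\varphi$ by
$$h_j=\sigma(x-j),\qquad y_j=h_j-h_{j+1}+\cdots\pm h_{k-1},\qquad \varphi=2y_0-h_1 .$$
Put $y_k=0$, so that $y_j=h_j-y_{j+1}$ for $0\le j<k$.

**Proposition 3 (Two ways to bracket a staircase).** *On all of $\mathbb R$, the function $\varphi$ is represented by*

*(a) a feedforward network with $k$ hidden layers of width 2;*

*(b) an intra-linked network with one hidden layer of width $\lceil 2k/3\rceil$.*

*Proof.* **(a) Nest the terms.** Since $h_{j+1}\le h_j$, downward induction gives $0\le y_j\le h_j$. In particular, $y_j=\sigma(h_j-y_{j+1})$. As $\sigma(\sigma(t)-c)=\sigma(t-c)$ for $c\ge0$, we obtain
$$y_j=\sigma(x-j-y_{j+1})=\sigma(h_0-j-y_{j+1}).\tag{1}$$
Also $h_0=\sigma(h_0)$ and $h_1=\sigma(h_0-1)$. Hence
$$x\ \to\ (h_0,y_{k-1})\ \to\ \cdots\ \to\ (h_0,y_1)\ \to\ (h_1,y_0)\ \to\ 2y_0-h_1$$
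is the required network.

**(b) Group the terms in threes.** Write $k=3m+r$ with $r\in\{0,1,2\}$. Then
$$y_0=\sum_{i=0}^{m-1}(-1)^i\,(h_{3i}-h_{3i+1}+h_{3i+2})+(-1)^m y_{3m}.$$
For the group centered at $j=3i+1$, take the pair $u=\sigma(2x-2j)=2h_j$ and $v=\sigma(x-j+1-u)$. Its second neuron is the standard hat:
$$v=\sigma(1-|x-j|)=h_{j-1}-2h_j+h_{j+1}.\tag{2}$$
Thus the group equals $v+u/2$.

The remainder $y_{3m}$ costs $r$ neurons. It is $0$, the single neuron $h_{k-1}$, or, by (1), the second neuron of the pair $u=h_{k-1}$, $v=\sigma(x-(k-2)-u)$.

We have used $2m+r=\lceil 2k/3\rceil$ neurons. The first is $2h_1$, or $h_1$ if $k=2$. Hence both $y_0$ and $h_1$ are linear combinations of these neurons, and so is $\varphi$. □

### 4.2 DERIVE THE MODIFIED DEPTH SEPARATION THEOREM

**Theorem 4 (Modified depth separation at every depth).** *For all $k\ge2$ and $L\ge1$, some function $p:\mathbb R\to\mathbb R$ is represented*

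*i) by a feedforward network of width 2 and depth $kL+1$;*

*ii) by no feedforward network of depth $L+1$ and width less than $k$;*

*iii) by an intra-linked network of depth $L+1$ and width $\lceil 2k/3\rceil$.*

*Proof.* Let $T=k(\varphi-1)$, and let $p=T\circ\cdots\circ T$ with $L$ factors. Composing the networks of Proposition 3 gives i) and iii).

On $[0,1],[1,2],\dots,[k-1,k]$, the slopes of $y_0$ are $1,0,1,0,\dots$, so those of $\varphi$ are $2,-1,1,-1,\dots$. Since $\varphi(0)=0$, each of the $k$ intervals
$$[\tfrac12,1],\ [1,2],\ \dots,\ [k-1,k]$$
is mapped affinely onto $[1,2]$ by $\varphi$, and hence onto $[0,k]$ by $T$. These intervals lie in $[0,k]$. Taking preimages repeatedly, we get $k^L$ intervals with disjoint interiors, each mapped affinely onto $[0,k]$ by $p$. They lie in distinct pieces of $p$, because a nonconstant affine map is injective.

Moreover, $T$ is constant on $(-\infty,0]$, and so is $p$. This gives one more piece. Thus $p$ has more than $k^L$ pieces, and Lemma 2 with $w=k-1$ gives ii). □

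*Proof of Theorem 1.* For $k\ge2$, apply Theorem 4 and note that $kL\le k^L$. To reach depth exactly $k^L+1$, copy the last hidden layer as often as needed, since $\sigma$ fixes its nonnegative outputs. For $k=1$, take $p=\sigma=\sigma\circ\sigma$; a network of width zero represents only constants. □

**Remark 1.** The source also announces a general "$k$ vs $k'$" case, but the statement of its Theorem 12 is left unfinished. Theorem 4 covers every shallow depth. Appendix B adds a version for the classical sawtooth functions and an arbitrary pair of depths.

## 5 DISCUSSION AND CONCLUSION

**What has been removed.** The source's linked construction with two hidden layers (its Proposition 2) starts from six individually chosen neurons. It then selects second-layer scales and biases so that all new breakpoints are distinct, and it requires an even first width of at least six. Here that construction is replaced by translates of the hat (2), with no parameters to select. The feedforward tightness construction (its Proposition 1) is not used. The general representation theorem (its Lemma 9) is replaced by (1). We do not reprove these auxiliary results, since the separation does not depend on them.

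In summary, the modified depth separation theorem follows from two ReLU identities and a count of pieces. The proof is exact on the whole line, invokes no outside result, and treats all shallow depths at once.

## REFERENCES

Anonymous. Rethink depth separation with intra-layer links. Manuscript under double-blind review. All theorem numbers attributed to the source refer to this version.

Raman Arora, Amitabh Basu, Poorya Mianjy, and Anirbit Mukherjee. Understanding deep neural networks with rectified linear units. *arXiv:1611.01491*, 2016.

Kevin K. Chen. The upper bound on knots in neural networks. *arXiv:1611.09448*, 2016.

Feng-Lei Fan, Dayang Wang, Hengtao Guo, Qikui Zhu, Pingkun Yan, Ge Wang, and Hengyong Yu. On a sparse shortcut topology of artificial neural networks. *arXiv:1811.09003*, 2018.

Feng-Lei Fan, Ze-Yu Li, Huan Xiong, and Tieyong Zeng. On expressivity of height in neural networks. *arXiv:2305.07037*, 2023. First posted under the same title as the source.

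Boris Hanin and Mark Sellke. Approximating continuous functions by ReLU nets of minimal width. *arXiv:1710.11278*, 2017.

ZeYu Li, FengLei Fan, and TieYong Zeng. Efficient approximation to analytic and $L^p$ functions by height-augmented ReLU networks. *arXiv:2603.11128*, 2026.

Guido Montúfar. Notes on the number of linear regions of deep neural networks. In *Sampling Theory and Applications*, 2017.

Guido Montúfar, Razvan Pascanu, Kyunghyun Cho, and Yoshua Bengio. On the number of linear regions of deep neural networks. In *Advances in Neural Information Processing Systems*, pp. 2924–2932, 2014.

Thiago Serra, Christian Tjandraatmadja, and Srikumar Ramalingam. Bounding and counting linear regions of deep neural networks. In *International Conference on Machine Learning*, pp. 4558–4566, 2018.

Matus Telgarsky. Representation benefits of deep feedforward networks. *arXiv:1509.08101*, 2015.

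## A THE TWO CORRECTIONS IN THEOREM 1

The proofs above use neither appendix.

**The linked network needs two hidden layers when $L=2$.** Let $k=3m$ with $m\ge2$. Suppose $p$ is represented by a single linked layer with pairs $(u_i,v_i)$, $1\le i\le m$. Form a feedforward network whose first hidden layer is $\sigma(x),\sigma(-x),u_1,\dots,u_m$. Since $x=\sigma(x)-\sigma(-x)$, its second hidden layer can compute all $u_i$ and $v_i$. This represents $p$ with depth 3 and width $\max\{m+2,2m\}<k$. So no function satisfies the literal "2-layer" statement for these $k$.

**The width $\lceil 2k/3\rceil$ is optimal for every $k$ when $L=1$.** Let $(u,v)$ be a pair in the first hidden layer. We show that $q=\alpha u+\beta v$ needs at most three ordinary neurons.

The function $q$ has at most three breakpoints: that of $u$, and one sign change of $g_2-u$ on either side of it. An affine function needs at most two neurons. A function with breakpoints $t_1<\dots<t_s$ has the form
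$$c+b\,\sigma(t_1-x)+\sum_{i=1}^s a_i\,\sigma(x-t_i),$$
which settles $s\le2$. If $s=3$, the concave function $g_2-u$ changes sign twice, so $v$ vanishes near both ends of $\mathbb R$. Also, $u$ vanishes near one end, which we may take to be $-\infty$ by reflection. Then $b=0$, and three neurons again suffice.

Thus a linked layer of width $w$ can be replaced by a feedforward layer of width $\lfloor 3w/2\rfloor$. The separation in Theorem 1 then forces $\lfloor 3w/2\rfloor\ge k$, that is, $w\ge\lceil 2k/3\rceil$.

## B SUPPLEMENTARY RESULT FOR SAWTOOTH FUNCTIONS

Let $S_N(x)=\operatorname{dist}(Nx,2\mathbb Z)$ on $[0,1]$ be the sawtooth with $N$ pieces. Composing linked sawtooth layers is the idea of the source's Proposition 3. As we recall, an early version of Fan et al. (2023) uses it for a "$k^2$ vs $k$" separation. We record that a statement of this kind also follows from our Proposition 3.

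**Corollary 5 (Modified depth separation, $K$ vs $L$).** *Let $w\ge2$ and $K>L\ge1$. On $[0,1]$, the sawtooth $S_{w^K}$ is represented by a feedforward network of width $w$ and depth $K+1$. At depth $L+1$, a feedforward network needs width at least $w^{K/L}-1$, whereas an intra-linked network of width less than $\frac23w^{K/L}+2$ suffices.*

*Proof.* Since $S_b(x)$ differs from $\pm bx$ by an even integer, $S_a\circ S_b=S_{ab}$. The first claim follows by composing $K$ copies of
$$S_w(x)=\sigma(wx)+2\sum_{j=1}^{w-1}(-1)^j\sigma(wx-j).$$
The second follows from Lemma 2.

For the third, put $n=\lceil w^{K/L}\rceil$ and take $\varphi$ with $k=n+1$. On $[0,1]$,
$$S_n(x)=2-\varphi(nx+1),\qquad S_{w^K}(x)=S_{n^L}\!\left(w^Kx/n^L\right).$$
By Proposition 3(b), it suffices to use $L$ linked layers of width
$$\left\lceil \tfrac{2(n+1)}3\right\rceil\le\tfrac{2n+4}{3}<\tfrac23w^{K/L}+2.\qquad\square$$
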